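# Oracle-Efficient PAC Learning for Low-Rank MDPs with an Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank Markov decision process (MDP) passes its state through a $d$-dimensional bottleneck at every step, so it cannot describe a large system that keeps its state when left alone. We study kernels that are a rank-$d$ term plus an action-dependent multiple of an arbitrary uncontrolled kernel, the *drift*. For a finite realizable class $\Theta$ of such models, with horizon $H$, $A$ actions and known rewards in $[0,1]$, we learn an $\epsilon$-optimal policy with probability $1-\delta$. The number of episodes is $O(H^4dA\log(2|\Theta|/\delta)/\epsilon^2)$, plus a polynomial burn-in that is nearly linear in $1/\epsilon$. The only optimization oracle is maximum-likelihood estimation (MLE). If fitted models can be sampled and their state-action factors evaluated, all other computation is polynomial, with a large absolute exponent. For long horizons, small $\epsilon$ and constant $\delta$, a worst-case lower bound matches the rate up to a constant. In this regime an arbitrary drift costs one factor of $H$ over time-homogeneous low-rank MDPs, up to logarithms.

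## 1 Introduction

Low-rank MDPs are a standard model for learning a representation while exploring (Agarwal et al., 2020). Anonymous (2026) recently determined their PAC sample complexity and attained it with MLE and polynomial further computation. The model has a serious limitation, however. The identity kernel has full rank, as does every invertible deterministic map. A machine that wears, or a signal that one watches before acting, therefore falls outside the theory even when interventions have simple effects.

We consider kernels of the form

$$P_h(\cdot\mid s,a)=\kappa_h(s,a)\,K_h(\cdot\mid s)+\phi_h(s,a)^\top\mu_h(\cdot).\tag{1}$$

The drift $K_h$ is any Markov kernel. It may be deterministic, nonlinear and high-dimensional. The action determines how much of the drift survives and which low-rank term is added. All four factors are unknown.

Two obstacles arise. First, analyses of low-rank MDPs bound the model error at one stage through the features of the previous stage. With a drift, the current state may depend on the whole past, and that argument fails. Second, planning in a known model is no longer a linear problem. It contains optimal stopping of an arbitrary process, so the value functions lie in no given function class. We are led to ask:

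*Can MLE and polynomial computation still reach the optimal sample complexity when an arbitrary drift is added to a low-rank kernel?*

We show that they can, to leading order in $1/\epsilon$, for finite realizable classes with the fitted-model access of Section 2.

- **Algorithm.** We explore with policies that steer for some time and then let the state drift. At most $2dH$ such policies cover all policies, and we compute them in polynomial time.
- **Upper bounds.** The leading term is $O(H^4dA\log(2|\Theta|/\delta)/\epsilon^2)$, with no further logarithms. If one known action always preserves the most drift, this term dominates for $\epsilon\le 1/\widetilde O(H^2d)$. Otherwise the burn-in is a larger polynomial.
- **Lower bound.** For long horizons, some time-homogeneous classes require $\Omega(H^4dA\log|\Theta|/\epsilon^2)$ episodes, even when the drift is known.

The main step is to move the model error backward along the drift. Changing one action then increases the future error by at most a linear function of $d$ features. This inequality gives the covers. It also bounds the cumulative error of MLE although the fitted features keep changing.

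### 1.1 Related work

**Low-rank MDPs.** Oracle-efficient algorithms include FLAMBE (Agarwal et al., 2020), REP-UCB (Uehara et al., 2022) and VoX (Mhammedi et al., 2023). From Anonymous (2026) we take a summation lemma, a first-mark inequality, and the use of waiting and parities in lower bounds.

**Coverage.** Our models have coverability $O(dHA)$. Polynomial sample complexity is therefore available from frameworks that optimize globally over a class (Foster et al., 2021; Xie et al., 2023). CODEX (Amortila et al., 2024a) is closest in design. It alternates between estimation and coverage optimization in the fitted model, and treats the latter as an oracle. Pushforward coverability (Amortila et al., 2024b) is unbounded in our setting. To our knowledge, no earlier algorithm learns (1) with MLE and polynomial computation.

**Planning from a simulator.** Sparse sampling is exponential in $H$ (Kearns et al., 2002). For optimal stopping, Chen & Goldberg (2018) obtain cost $\exp(O(\epsilon^{-2}))H^{O(1/\epsilon)}$. Related schemes are also exponential in $1/\epsilon$ (Cetin et al., 2025; AmaniHamedani et al., 2026). We need inverse-polynomial accuracy, so Appendix C proves the stopping bound that we use. Like multilevel Monte Carlo (Giles, 2008), it spends many calls on coarse estimates and few on fine ones.

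**Table 1:** Leading terms of episode complexity at constant confidence.

| Result | Drift | Oracles | Episodes |
|---|---|---|---|
| Anonymous (2026), homogeneous | No | MLE | $\widetilde\Theta(H^3dA\log\lvert\Theta\rvert/\epsilon^2)$ |
| Coverability methods | Yes | Global or coverage optimization | Polynomial |
| Theorems 3 and 4 | Yes | MLE | $O(H^4dA\log\lvert\Theta\rvert/\epsilon^2)$ |
| Theorem 9 | Yes | Unrestricted | $\Omega(H^4dA\log\lvert\Theta\rvert/\epsilon^2)$ |

## 2 Preliminaries and problem formulation

**Notation.** We use $D_{\rm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,2]$, so $D_{\rm TV}^2\le D_{\rm H}^2$. Put $\ell=3\log(2|\Theta|/\delta)$. The symbol $\widetilde O$ omits logarithms of $H,d,A,1/\epsilon,\ell$. All functions are measurable.

**Episodic MDPs.** The actions are $0,\dots,A-1$, the horizon is $H\ge2$, and the initial state is fixed. The rewards $r_h(s,a)\in[0,1]$ are known. A model is a kernel sequence $P=(P_1,\dots,P_H)$. Policies may be randomized and history dependent, and a mixture draws one component per episode. We write $P^\pi$ for the trajectory law, $\mathbb E_{P,\pi}$ for its expectation, and $\mathbb E_\pi$ when $P$ is the true model $P^\star$. For functions $g=(g_t)$, let $S_g=\sum_{t=1}^Hg_t(s_t)$. A learner is $(\epsilon,\delta)$-PAC if its output is $\epsilon$-optimal with probability at least $1-\delta$.

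**Definition 1 (Low rank with drift).** A model has rank $d$ with drift if (1) holds at every stage, where $K_h$ is a Markov kernel, $\kappa_h\in[0,1]$, and $\mu_h$ is a vector of $d$ finite signed measures. We require $\|\phi_h\|\le1$ and $\|\int f\,d\mu_h\|\le\sqrt d$ for all $f$ with values in $[0,1]$.

An action $a^\circ=a_h^\circ(s)$ that maximizes $\kappa_h(s,\cdot)$ is called *passive*. Set $\bar\kappa_h(s,a)=\kappa_h(s,a)/\kappa_h(s,a^\circ)$, with $0/0=0$, and $\psi_h(s,a)=\phi_h(s,a)-\bar\kappa_h(s,a)\phi_h(s,a^\circ)$. Then

$$P_h(\cdot\mid s,a)=\bar\kappa_h(s,a)P_h(\cdot\mid s,a^\circ)+\psi_h(s,a)^\top\mu_h,\qquad \bar\kappa_h\in[0,1],\quad\|\psi_h\|\le2.\tag{2}$$

Ties are broken toward the smallest action.

**Examples.** Low-rank MDPs have $\kappa=0$. In stopping and replacement problems (Rust, 1987), action $0$ follows the drift and the other actions reset the state through a low-rank kernel. Fractional $\kappa$ describes a flow interrupted by jumps at a controlled rate.

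The definition also contains countable MDPs of low occupancy complexity (Du et al., 2021), restricted to their reachable states. Suppose the stage-$(h+1)$ state distributions span at most $d$ dimensions. Changing a policy at one reachable state shows that $P_h(\cdot\mid s,a)-P_h(\cdot\mid s,0)$ lies in this span. So (1) holds with $\kappa=1$, and John's ellipsoid gives the normalization.

**Assumption 2 (Realizability).** We are given a finite class $\Theta$ of complete models satisfying Definition 1, and $P^\star\in\Theta$.

**MLE oracle.** Given transitions $(t,s,a,s')$, the oracle returns a model whose total log-likelihood is within $\log(|\Theta|/\delta)$ of the maximum. The dominating measure may depend on $(t,s,a)$, which allows deterministic drifts. For a returned model we can sample $P_h(\cdot\mid s,a)$ and evaluate $\kappa_h$ and $\phi_h$ at any input. We count these calls and real arithmetic operations.

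## 3 Algorithm

**Covers.** Let $C=6dH$. A policy $\rho$ is a *$\xi$-cover* of a model $P$ if

$$\mathbb E_{P,\pi}f(s_t)\le C\,\mathbb E_{P,\rho}f(s_t)+\xi\qquad\text{for all }\pi,\ t\in[H],\ 0\le f\le1.$$

The subroutine Cover computes a $\xi$-cover of a fitted model, and Plan computes a near-optimal policy for it. Both are given in Appendix C.

**Probes.** A *probe* of $\pi$ at stage $t$ is a real episode that follows $\pi$ until $s_t$, takes a uniform action there, and records that one transition. The *truncation* $\pi^j$ follows $\pi$ at stages $1,\dots,j$ and takes passive actions afterward.

**Parameters.** Set

$$\alpha=\frac{\epsilon}{40H},\qquad\gamma=\frac{\alpha}{900CH},\qquad\xi=\frac{\gamma}{353C^2H^2},\qquad n=\Big\lceil\frac{4CA\ell}{\alpha^2}\Big\rceil .$$

*Configuration I* requires action $0$ to be passive everywhere in every model of $\Theta$. Let $T$ be the least positive integer with $(dH+1)(A\ell+2)\log_2(1+7H^2\sqrt d\,T)\le\gamma T$, and let $\mathcal I=[T]$. Round $k$ probes $\rho_k^j$ once at stage $t$, for every $0\le j\le H$ and $t\in[H]$.

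*Configuration II* has no such requirement. Let $T=1+\lceil16C^2H^2\log(1/\xi)\rceil$ and $\mathcal I=\{T\}$. Round $k$ probes $\rho_k$ exactly $n_1=\lceil8C^2H^2A\ell/\xi\rceil$ times at every stage.

> **Algorithm 1: Steer and drift**
>
> 1. For $k=1,\dots,T$:
>    - Fit $\widehat P^{(k)}$ by MLE on all recorded transitions.
>    - Compute a $\xi$-cover $\rho_k$ of $\widehat P^{(k)}$, with failure probability $\delta/(2T)$.
>    - Collect the probes of round $k$.
> 2. Let $\bar\rho$ be the uniform mixture of $\rho_k$, $k\in\mathcal I$. Probe it $n$ times at every stage.
> 3. Fit $\widehat P$ by MLE. Use Plan to return an $\epsilon/2$-optimal policy for $\widehat P$.

## 4 Theoretical guarantees

Both theorems use the assumptions and access of Section 2, with $0<\epsilon\le1$ and $0<\delta<1$.

**Theorem 3 (Known passive action).** *Suppose action $0$ is passive everywhere in every model of $\Theta$. Then Algorithm 1 in Configuration I is $(\epsilon,\delta)$-PAC, and its number of episodes is*

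$$O\Big(\frac{H^4dA\ell}{\epsilon^2}\Big)+\widetilde O\Big(\frac{H^6d^2A\ell}{\epsilon}\Big).$$

**Theorem 4 (Unknown passive action).** *Algorithm 1 in Configuration II is $(\epsilon,\delta)$-PAC. It makes $\widetilde O(H^4d^2)$ MLE calls, and its number of episodes is*

$$O\Big(\frac{H^4dA\ell}{\epsilon^2}\Big)+\widetilde O\Big(\frac{H^{16}d^7A\ell}{\epsilon}\Big).$$

In both cases we prove that $\widehat P^\pi$ is within total variation $\epsilon/(4H)$ of the true trajectory law for every $\pi$. The rewards may therefore be revealed after exploration.

**Computational complexity.** The algorithm makes $T+1$ MLE calls. By Propositions 12 and 13, all other work costs $\mathrm{poly}(H,d,A,1/\epsilon,\ell)$, including each action of the returned policy. The degree is an absolute constant, but it is very large, and we make no claim of practicality.

### 4.1 Proof overview

The following lemmas are proved in Appendix A.

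**Moving the error along the drift.** In a given model, let $v_h(\pi)=\mathbb E_{P,\pi}\psi_h(s_h,a_h)$.

**Lemma 5 (Truncation).** *Let $P$ satisfy Definition 1. Let $g_t\ge0$ satisfy $\sum_t\|g_t\|_\infty\le B$, and put $G(\pi)=\mathbb E_{P,\pi}S_g$. There are vectors $w_h$ with $\|w_h\|\le B\sqrt d$ such that, for all $\pi$ and $h$,*

$$G(\pi^h)-G(\pi^{h-1})\le v_h(\pi)^\top w_h\le G(\pi^h).\tag{3}$$

**From fitted covers to true covers.** For a fitted model $\widehat P$, define

$$e_t(s)=\max_aD_{\rm H}^2\big(P_t^\star(\cdot\mid s,a),\widehat P_t(\cdot\mid s,a)\big).$$

Let $G_k(\pi)=\mathbb E_\pi S_e$, with $e$ computed from $\widehat P^{(k)}$. The *good event* is that all covers are valid and the MLE bound (7) holds. It has probability at least $1-\delta$.

**Lemma 6 (Cover transfer).** *On the good event, for all $k$, $\pi$ and $0\le f_t\le1$,*

$$\mathbb E_\pi\min\{1,S_f\}\le4C\,\mathbb E_{\rho_k}S_f+448CH\min\{1,G_k(\rho_k)\}+30H\xi.$$

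**Lemma 7 (Error of a model on its own cover).** *On the good event, in either configuration, the average of $\min\{1,G_k(\rho_k)\}$ over $k\in\mathcal I$ is at most $\gamma$.*

**Lemma 8 (Trajectory comparison).** *If $\mathbb E_\pi\min\{1,S_e/\alpha\}\le2\alpha$, then $D_{\rm TV}(P^{\star,\pi},\widehat P^\pi)\le10\alpha$.*

Lemma 8 charges the uncovered probability linearly, with no square root. This is why the burn-in scales with $1/\epsilon$.

**Combining the bounds.** Let $e$ be the error of the final fit. The last $Hn$ probes and (7) give $\mathbb E_{\bar\rho}S_e\le A\ell/n$. Apply Lemma 6 to $f_t=\min\{1,e_t/\alpha\}$ and average over $\mathcal I$. By Lemma 7,

$$\mathbb E_\pi\min\{1,S_e/\alpha\}\le\frac{4CA\ell}{n\alpha}+448CH\gamma+30H\xi\le2\alpha .$$

By Lemma 8, every policy value is estimated within $10H\alpha=\epsilon/4$. The returned policy is therefore $\epsilon$-optimal.

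Step 2 uses $Hn=O(H^4dA\ell/\epsilon^2)$ episodes. Step 1 uses $H(H+1)T$ episodes in Configuration I and $Hn_1T$ in Configuration II. Substituting the parameters proves Theorems 3 and 4. ∎

## 5 Lower bounds

**Theorem 9.** *Let $d\ge4$, $A\ge2$, $H\ge\max\{160,8\log_2d\}$, $0<\epsilon\le1$ and $\delta\le1/2$. For every integer $m\ge5\log(dH^2A)$, there is a class $\Theta$ of time-homogeneous models of rank $d$ with drift, with $m\log2\le\log|\Theta|\le m$, on which every $(\epsilon,\delta)$-PAC learner needs*

$$\Omega\big(H^4dA\log|\Theta|/\epsilon^2\big)$$

*episodes. All models share $K$ and $\mu$, and action $0$ is always passive.*

In the hard instance of Anonymous (2026), an informed policy waits for one of $\Theta(H)$ labels. A drift can store that label while the policy waits a second time, which multiplies the number of hiding places by $H$. The proof is in Appendix B.

A second drift term cannot be allowed. Every two-action MDP has the form $\kappa_1K_1+\kappa_2K_2$. This includes a binary tree with one unknown leaf leading to a reward, which has $\log|\Theta|=O(H)$ and requires $2^{\Omega(H)}$ episodes.

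## 6 Conclusion

For finite realizable classes with fitted-model access, MLE and polynomial computation suffice after an arbitrary drift is added to a low-rank kernel. The worst-case sample complexity is determined up to a constant for long horizons, small $\epsilon$ and constant confidence. Removing the burn-in and lowering the degree of the running time remain open. Our model does not cover a rich exogenous process that persists through every intervention.

## A Proof of the upper bounds

### A.1 Tools

For sequence laws with conditional kernels $P_t,Q_t$ given the past, Lemma D.2 of Foster et al. (2024) states

$$D_{\rm H}^2(P,Q)\le7\,\mathbb E_P\sum_tD_{\rm H}^2(P_t,Q_t).\tag{4}$$

For $0\le X\le B$, the pointwise bound $q\le2p+2(\sqrt p-\sqrt q)^2$ gives

$$\mathbb E_QX\le2\,\mathbb E_PX+2B\,D_{\rm H}^2(P,Q).\tag{5}$$

We use Lemma 15 of Anonymous (2026) with batches of size one. Let $x_k,w_k\in\mathbb R^D$ satisfy $\|x_k\|\le1$ and $\|w_k\|\le R$. Suppose $x_i^\top w_k\ge0$ for $i\le k$, and $\sum_{i<k}x_i^\top w_k\le V$. Then

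$$\sum_{k\le T}\min\{1,x_k^\top w_k\}\le D(V+2)\log_2(1+RT).\tag{6}$$

Finally, let probe $j$ use policy $\pi_j$ at stage $t_j$. With probability $1-\delta/2$, every fit satisfies

$$\sum_j\mathbb E_{\pi_j}e_{t_j}(s_{t_j})\le A\ell,\tag{7}$$

where the sum is over the probes used in that fit. This is the standard MLE argument (Agarwal et al., 2020). Fix $P\in\Theta$, and let $b_j$ be its expected squared Hellinger error on probe $j$ given the past. The square root of the likelihood ratio of that probe has conditional mean $1-b_j/2\le e^{-b_j/2}$. Ville's inequality and a union bound give

$$\sum_jb_j\le2\log(2|\Theta|/\delta)+\sum_j\log\frac{P^\star_{t_j}(s_j'\mid s_j,a_j)}{P_{t_j}(s_j'\mid s_j,a_j)}$$

for all prefixes and all $P$. For a fitted model the right side is at most $\ell$. The uniform action contributes the factor $A$.

### A.2 Proof of Lemma 5

Let $f_h(s)\in[0,B]$ be the expectation of $\sum_{t\ge h}g_t(s_t)$ from $s_h=s$ under passive actions, with $f_{H+1}=0$. Put $w_h=\int f_{h+1}\,d\mu_h$. Then

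$$G(\pi^h)=\mathbb E_{P,\pi}\Big[\sum_{t\le h}g_t(s_t)+P_hf_{h+1}(s_h,a_h)\Big],$$

and $G(\pi^{h-1})$ is the same expression with $a^\circ$ in place of $a_h$. By (2),

$$v_h(\pi)^\top w_h=\mathbb E_{P,\pi}\big[P_hf_{h+1}(s_h,a_h)-\bar\kappa_h(s_h,a_h)P_hf_{h+1}(s_h,a^\circ)\big].$$

Replacing $\bar\kappa_h$ by $1$ and by $0$ gives the two inequalities. ∎

### A.3 Proof of Lemma 6

Write $\rho=\rho_k$, $G=G_k(\rho)$, and $\widehat{\mathbb E}$ for fitted expectations. The claim is trivial if $G>1$. By (4), the true and fitted laws of $\rho$ have squared Hellinger distance at most $7G$. By (5),

$$\widehat{\mathbb E}_\rho S_e\le30HG,\qquad\widehat{\mathbb E}_\rho S_f\le2\,\mathbb E_\rho S_f+14HG.$$

Now use the cover property, and (4) with the fitted law first:

$$D_{\rm H}^2(\widehat P^\pi,P^{\star,\pi})\le7\,\widehat{\mathbb E}_\pi S_e\le210CHG+14H\xi,$$

$$\widehat{\mathbb E}_\pi S_f\le2C\,\mathbb E_\rho S_f+14CHG+H\xi.$$

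Applying (5) to $\min\{1,S_f\}$ finishes the proof. ∎

### A.4 Proof of Lemma 7: Configuration I

The probes and (7) give $\sum_{i<k}\sum_{j=0}^HG_k(\rho_i^j)\le A\ell$. Apply Lemma 5 to $G_k$ in the true model, with $B=2H$, and call the resulting vectors $w_{k,h}$. The policy $\pi^0$ does not depend on $\pi$. In $\mathbb R^{dH+1}$, define

$$x_i=(1,v_1(\rho_i),\dots,v_H(\rho_i)),\qquad w_k=(G_k(\pi^0),w_{k,1},\dots,w_{k,H}).$$

Summing (3) over $h$ yields

$$0\le G_k(\rho_i)\le x_i^\top w_k\le\sum_{j=0}^HG_k(\rho_i^j).$$

Also $\|x_i\|\le\sqrt{5H}$ and $\|w_k\|\le2H\sqrt{2dH}$. After rescaling, (6) applies with $V=A\ell$ and $R=7H^2\sqrt d$. By the choice of $T$, its right side is at most $\gamma T$. ∎

### A.5 Proof of Lemma 7: Configuration II

**Step 1: define the unexplored states.** By Proposition 13, the true model has a $0$-cover $\rho^\star$. Let $\nu_t$ be the law of $s_t$ under $\rho^\star$. The true law of $s_t$ under $\rho_i$ has a density $q_{i,t}\le C$ with respect to $\nu_t$. With $c=1/(8CH^2)$, put

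$$U_{k,t}=\{s:q_{i,t}(s)<c\text{ for all }i<k\},\qquad u_k=\sum_t\nu_t(U_{k,t}).$$

The sequence $u_k$ is nonincreasing, and $u_1=H$. Outside $U_{k,t}$, the state density of any policy is at most $(C/c)\sum_{i<k}q_{i,t}$. So (7) gives, for every $\pi$,

$$\mathbb E_\pi\sum_te_t(s_t)\mathbf 1\{s_t\notin U_{k,t}\}\le\frac{CA\ell}{cn_1}\le\xi,\qquad G_k(\pi)\le\xi+2Cu_k.\tag{8}$$

**Step 2: show that the next cover reaches them.** Let $p(\pi)$ and $\widehat p(\pi)$ be the true and fitted probabilities that some $s_t$ lies in $U_{k,t}$. Stop the trajectories at the first such state. By (4) and (8), the stopped laws have squared Hellinger distance at most $7\xi$. Hence $p\le2\widehat p+14\xi$ and $\widehat p\le2p+14\xi$.

A union bound and the cover property give $\widehat p(\rho^\star)\le H(C\widehat p(\rho_k)+\xi)$. Therefore

$$u_k\le Hp(\rho^\star)\le4CH^2p(\rho_k)+44CH^2\xi.$$

**Step 3: obtain geometric decay.** Since $q_{k,t}<c$ on $U_{k+1,t}$, we have $p(\rho_k)\le cu_k+C(u_k-u_{k+1})$. Thus

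$$u_k/2\le4C^2H^2(u_k-u_{k+1})+44CH^2\xi.$$

While $u_k\ge176CH^2\xi$, this gives $u_{k+1}\le\big(1-\frac1{16C^2H^2}\big)u_k$. So $u_T\le176CH^2\xi$, and (8) gives $G_T(\rho_T)\le353C^2H^2\xi=\gamma$. ∎

### A.6 Proof of Lemma 8

Let $Q$ be the law of $\pi$ when stage $t$ uses $\widehat P_t$ if $\sum_{j\le t}e_j(s_j)\le\alpha$, and $P_t^\star$ otherwise. By (4),

$$D_{\rm H}^2(P^{\star,\pi},Q)\le7\,\mathbb E_\pi\min\{\alpha,S_e\}\le14\alpha^2.$$

So these laws are within total variation $4\alpha$. The laws $Q$ and $\widehat P^\pi$ agree on $\{S_e\le\alpha\}$. Their distance is therefore at most $Q(S_e>\alpha)\le2\alpha+4\alpha$. ∎

## B Proof of the lower bound

**Step 1: construct the class.** Let $J$ be the largest power of two with $J\le d/2$. Put $n=\lfloor H/16\rfloor$, $\Delta=10\epsilon/H$, and $\chi_\theta(x)=(-1)^{\theta^\top x}$ for $\theta,x\in\mathbb F_2^m$.

A binary tree lets the agent choose $j\in[J]$. It then enters a lobby state $(j,i)$, with $i$ uniform on $[n]$.

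- In the lobby, a nonzero action redraws $i$. Action $0$ moves to $(j,i,1,x)$, with $x$ uniform.
- At $(j,i,t,x)$, action $0$ moves to $(j,i,t+1,x')$ with a fresh uniform $x'$. If $t=n$, it instead moves to one of two absorbing states, good or bad, with equal probability.
- At $(j,i,t,x)$, an action $a\ne0$ is a *query* of $(j,i,t,a)$. It leads to good with probability $\frac12+\Delta\chi_\theta(x)\mathbf 1\{(j,i,t,a)=v\}$, and to bad otherwise.

The reward is $1$ in good, $0$ in bad, and $1/2$ elsewhere. There is one model for each $(v,\theta)$. The number of targets $v$ is $F=Jn^2(A-1)\ge200$, and $|\Theta|=F2^m\le e^m$.

The moves of action $0$ from the lobby and from the states $(j,i,t,x)$ form the drift, with $\kappa=1$. Every other row has $\kappa=0$ and is a mixture of $2J\le d$ distributions: $J-2$ tree nodes, $J$ lobbies and two absorbing states. So Definition 1 holds.

**Step 2: find a necessary condition for success.** Let $p_v(\pi)$ be the probability that $\pi$ queries $v$. It does not depend on the model, and $\sum_vp_v\le1$. The value of $\pi$ is at most $H/2+H\Delta p_v(\pi)$.

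An informed policy finds the right $i$ within $3n$ draws with probability at least $1-e^{-3}$. It then reaches the target by stage $H/2$ and queries if $\chi_\theta(x)=1$. Its value is at least $H/2+H\Delta/5$. Every $\epsilon$-optimal policy therefore has $p_v\ge1/10$. A PAC learner has $\mathbb E\,p_v(\widehat\pi)\ge1/20$ in every model.

**Step 3: bound the information.** We adapt the parity argument of Anonymous (2026, Appendix C). Let $b=\lfloor m/(16\Delta^2)\rfloor$, and suppose the learner uses $N\le Fb/200$ episodes. Let $\mathbb P_0$ be the law with no signal. Fix $v$, and stop the transcript at its $b$th query of $v$.

Let $L_\theta$ be the running likelihood ratio of $(v,\theta)$ to $\mathbb P_0$, and let $\bar L=2^{-m}\sum_\theta L_\theta$. A query of $v$ multiplies $L_\theta$ by $1\pm2\Delta\chi_\theta(x)$, with a uniform sign. So $\mathbb E_0L_\theta^2\le(1+4\Delta^2)^b\le e^{m/4}$ at all times.

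Each episode draws at most one $x$ at the target position. Condition on the history before this draw. Whatever the learner then does, the increment of $\bar L$ has second moment at most

$$4\Delta^2\,\mathbb E_x\Big(2^{-m}\sum_\theta L_\theta\chi_\theta(x)\Big)^2=4\Delta^2\,2^{-2m}\sum_\theta L_\theta^2.$$

The increments are orthogonal. Since $F\le e^{m/5}$ and $m\ge60$,

$$\mathbb E_0(\bar L-1)^2\le4\Delta^2N2^{-m}e^{m/4}\le Fm2^{-m}e^{m/4}/800\le10^{-4}.$$

So the stopped mixture over $\theta$ is within total variation $1/200$ of the stopped law $\mathbb P_0$.

**Step 4: average over targets.** Apply this to the variable that equals $1$ if the cap is reached and $p_v(\widehat\pi)$ otherwise. Each episode has at most one query, so at most $N/b$ targets reach the cap. Averaging over $(v,\theta)$ gives

$$\mathbb E\,p_v(\widehat\pi)\le\frac1F+\frac N{Fb}+\frac1{200}<\frac1{20}.$$

This contradicts Step 2. Hence $N>Fb/200=\Omega(H^4dAm/\epsilon^2)$. ∎

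## C Subroutines: algorithms and guarantees

### C.1 Stop: optimal stopping along the drift

Notation in this subsection is local. Consider a Markov chain whose states carry a depth in $\{0,\dots,D\}$ that increases at every step. States of depth $D$ are final. We can sample transitions and evaluate a payoff $Z\in[0,1]$. Let $V=Z$ at final states. Elsewhere let $Q(x)=\mathbb E_xV(x_1)$ and $V=\max\{Z,Q\}$.

**Proposition 10.** *There is an algorithm Stop that estimates $Q(x)$ within $\epsilon$ with probability at least $3/4$. It uses $O((D/\epsilon)^c)$ operations for $\epsilon\le1$, where $c$ is an absolute constant.*

The algorithm repeatedly removes decision times. It uses very coarse estimates of $Q$ while many times remain, and finer estimates once few remain.

**Skeletons.** A *skeleton* is a Markov kernel that sends each non-final $x$ to a deeper state $y_1$, labelled open or closed. Applying it again at open states gives a chain $y_1,y_2,\dots$ that ends at its first closed state. It has *size* $n\ge1$ and *loss* $\lambda\le\epsilon/2$ if, from every non-final $x$:

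1. Open states are non-final and satisfy $|Q-Z|\le n\epsilon$. Closed states satisfy $V=Z$.
2. $\mathbb E_xV(y_1)\le Q(x)$.
3. $F(x):=\sup_{\tau\ge1}\mathbb E_x[Z(y_\tau)-\tau\epsilon/n]\ge Q(x)-\lambda$.

A skeleton comes with two routines. Next$(x)$ samples $y_1$. Mean$(x)$ gives an unbiased estimate of $\mathbb E_xZ(y_1)$ with variance at most $\epsilon^2$.

By backward induction, $F$ is attained by the first index $\tau$ at which the state is closed or $Z\ge F$. Enlarging the filtration does not increase $F$, provided the chain stays Markov with the same kernel. Property 2 makes $V(y_t)$ a supermartingale, so

$$F\le Q,\qquad\mathbb E_x\tau\le n,\qquad Q(x)-\lambda\le\mathbb E_xZ(y_\tau)\le\mathbb E_xV(y_1)\le Q(x).\tag{9}$$

We will need low-variance estimates of stopped payoffs. Let $T$ be the first index at which some test succeeds. The test uses only the current labelled state and fresh randomness, and it succeeds at closed states. If $\sup_x\mathbb E_xT\le\bar T$, then

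$$\mathrm{Mean}(x)+\sum_{1\le t<T}\big(\mathrm{Mean}(y_t)-Z(y_t)\big)\tag{10}$$

is unbiased for $\mathbb E_xZ(y_T)$ and has standard deviation $O(n\bar T\epsilon)$. Indeed, Property 1 and (9) bound the conditional $L^2$ norm of each summand by $4n\epsilon$. The Markov property gives $\mathbb P(T>j\lceil4\bar T\rceil)\le4^{-j}$, and Minkowski's inequality gives the claim.

**Compression.** Take a skeleton of size $n=R^{17}$, with $R\ge32$. Put

$$b=R\epsilon,\qquad\eta=\epsilon/R,\qquad L=R^7,\qquad J=\lceil4R^2\rceil.$$

Process its visits as follows, with fresh randomness at each visit.

- *Screen.* At an open visit, obtain $\widetilde Q$ with $|\widetilde Q-Q|\le b$. Skip the visit if $\widetilde Q>Z+2b$, and close it if $\widetilde Q<Z-2b$. Call the unskipped visits $z_1,z_2,\dots$.
- *Choose anchors.* A closed $z_t$ is an anchor. An open one is an anchor with probability $1/L$, and is *ordinary* otherwise. Let $\sigma\ge1$ be the index of the first anchor. Put $U(x)=\mathbb E_xZ(z_\sigma)$ and $Y=Z-U$.
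- *Assign levels.* At an ordinary visit, obtain $\widetilde U$ with $|\widetilde U-U|\le\eta/2$. Round $(Z-\widetilde U)/\eta$ to the nearest integer $l$, the *level*. Then $|Y-l\eta|\le\eta$.
- *Keep.* Keep all anchors and all visits with $l>J$. If $1\le l\le J$, simulate $J$ independent continuations, with their levels, up to the next anchor. Keep the visit if some continuation has no visit of level $l$.

**Lemma 11.** *Suppose $\widetilde Q$ and $\widetilde U$ always have the stated accuracy, and $\lambda+4\eta\le\epsilon/2$. Then the kept visits form a skeleton of size $R^{16}$ and loss $\lambda+4\eta$.*

*Proof.* Open kept visits satisfy $|Q-Z|\le3b$, and newly closed ones satisfy $Z>Q$. This gives Property 1. Optional stopping gives Property 2. It remains to prove Property 3.

**Step 1: screening preserves $\tau$.** At a skipped visit, $F\ge Q-\lambda>Z$, so $\tau$ continues. At a newly closed visit, $Z>F$, so $\tau$ stops. Thus $\tau$ is a stopping time of $(z_t)$, and (9) holds for this chain. In particular, at open visits,

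$$a(z):=V(z)-\mathbb E_zV(z_1)\in[0,4b].$$

Set $a=0$ from the closed visit onward.

**Step 2: postpone $\tau$ to a kept visit.** If $z_\tau$ is an anchor or has level above $J$, let $\tau'=\tau$. If its level is $l\le0$, let $\tau'$ be the next anchor. Otherwise let $\tau'\ge\tau$ be the first visit that is an anchor or a kept visit of level $l$.

In the last two cases, condition on the history through the level of $z_\tau$. The Markov property gives

$$\mathbb E Z(z_{\tau'})=Z(z_\tau)-Y(z_\tau)+\mathbb E\big[Y(z_{\tau'})\mathbf 1\{z_{\tau'}\text{ ordinary}\}\big].\tag{11}$$

For $l\le0$, the loss is at most $\eta$.

For $1\le l\le J$, let $h(z)$ be the probability that no later visit of level $l$ precedes the next anchor. A level-$l$ visit at $z$ is kept with probability $1-(1-h)^J$. It is unkept and last of its level with probability

$$h(1-h)^J\le\big(1-(1-h)^J\big)/J.$$

Sum over the successive level-$l$ visits before the anchor, on the event that none has yet been kept. The events of being the first kept visit are disjoint, so $\tau'$ is an anchor with probability at most $1/J$. This is the first-mark argument of Anonymous (2026, Appendix A.4). By (11), the loss is at most

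$$(l+1)\eta-(1-1/J)(l-1)\eta\le3\eta.$$

**Step 3: count the kept visits up to $\tau'$.** All counts are expectations. There are at most $1+L$ visits from $\tau$ to $\tau'$, and at most $n/L$ anchors before $\tau$.

A visit of level $l\in[J]$ is kept with probability at most $Jh$. Here $h$ is also the probability that it is the last of its level before the next anchor. Each stretch between anchors contains at most $J$ such last visits. So at most $J^2(1+n/L)$ visits with levels in $[J]$ are kept before $\tau$.

A visit $z_t$ with level above $J$ has $Y\ge4b$. Since $Z\ge V-3b$ at anchors,

$$b\le V(z_t)-\mathbb E_{z_t}V(z_\sigma)\le\mathbb E\Big[\sum_{s\ge t}(1-1/L)^{s-t}a(z_s)\,\Big|\,z_t\Big].$$

Sum over $1\le t<\tau$. By (9), $\mathbb E\sum_{1\le s<\tau}a(z_s)\le\lambda$, so the terms with $s<\tau$ contribute at most $L\lambda$. The terms with $s\ge\tau$ contribute at most $4bL^2$. There are therefore at most $5L^2$ such visits.

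The total is at most

$$1+L+n/L+J^2(1+n/L)+5L^2\le32R^{14}\le R^{15}.$$

At price $\epsilon/R^{16}$ per visit, this costs at most $\eta$. Together with Step 2, this proves Property 3. ∎

*Proof of Proposition 10.* For $\epsilon\ge1$, return $0$. Otherwise we use induction on $\lceil\log_2(1/\epsilon)\rceil$.

**Step 1: implement a compression.** Compute $\widetilde Q$ as the median of $O(R^{40})$ runs of Stop on the original chain, at accuracy $R\epsilon$.

An unskipped visit arrives no later than $\tau$, hence within $n$ old steps on average. An anchor therefore arrives within $nL$ old steps on average. So a median of means of $R^{O(1)}$ copies of (10) gives $\widetilde U$. Each of the two estimates fails with probability at most $e^{-R^{40}}$. Averaging $R^{O(1)}$ copies of (10), with $T$ the first kept visit, implements the new Mean.

We analyze an *ideal run*, in which a failed estimate is replaced by the exact value. Lemma 11 applies to this run. The simulated continuations need levels but no keep decisions. So there is an absolute $p$ such that a call to a new routine uses, in expectation, at most $R^p$ old calls, estimates, recursive runs and arithmetic operations.

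**Step 2: iterate.** Fix a large absolute constant $R_1\ge2^{16}$, and let $R_{i+1}=R_i^{17/16}\ge2R_i$. Let $I$ be the least index with $R_I^{17}\ge4D/\epsilon$.

The original chain, with only its final states closed, is a skeleton of size $R_I^{17}$ and loss $\epsilon/4$. Its Mean averages $\lceil\epsilon^{-2}\rceil$ samples. Compress it with $R_I,\dots,R_1$ in turn. The result has constant size $n_0=R_1^{16}$ and loss at most $\epsilon/4+8\epsilon/R_1\le\epsilon/2$.

**Step 3: solve the last skeleton.** Let $F_1(x)=\mathbb E_xZ(y_1)$ and

$$F_j(x)=\mathbb E_xZ(y_1)+\mathbb E_x\big[\mathbf 1\{y_1\text{ open}\}(F_{j-1}(y_1)-Z(y_1))_+\big].$$

This is the best payoff within $j$ steps. For $k=\lceil8n_0^2\rceil$, Property 1 and (9) give

$$Q\ge F_k\ge Q-\epsilon/2-n_0\epsilon\,\mathbb P(\tau>k)\ge Q-5\epsilon/8.$$

Estimate the recursion by nested sampling, with $M=\lceil256k^2(1+n_0)^2\rceil$ calls to Mean and Next at each node. Each level adds at most $(1+n_0)\epsilon/\sqrt M$ to the root mean square error. So the sampling error exceeds $\epsilon/4$ with probability at most $1/16$. The number $X$ of calls is at most $2kM^k$, which is at most $\exp(R_1^{33})$ for large $R_1$.

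**Step 4: bound the failure probability and the cost.** In the ideal run, compression $i$ uses in expectation at most $X\prod_{j\le i}R_j^p\le XR_i^{17p}$ estimates and recursive runs. For large $R_1$, the real and ideal runs therefore differ with probability at most

$$\sum_iXR_i^{17p}e^{-R_i^{40}}\le1/16.$$

Abort the algorithm after $\mathcal T(\epsilon)=c_0(D/\epsilon)^c$ operations. Recursive runs of accuracy below one cost, in expectation, at most

$$\sum_iXR_i^{17p-c}\,\mathcal T(\epsilon)\le\mathcal T(\epsilon)/32$$

for a large absolute $c$. The remaining expected work is $O(XR_I^{17p}\epsilon^{-2})$, and $R_I^{17}\le\max\{R_1^{17},(4D/\epsilon)^2\}$. So it is also at most $\mathcal T(\epsilon)/32$ for large $c$ and $c_0$. The ideal run thus aborts with probability at most $1/16$. The total failure probability is at most $3/16$. ∎

### C.2 Plan: planning in a fitted model

**Proposition 12.** *Given the access of Section 2 to a model satisfying Definition 1, and rewards in $[0,1]$, Plan defines an $\epsilon$-optimal policy for that model. Each action costs $\mathrm{poly}(H,d,A,1/\epsilon)$.*

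*Proof.* It suffices to estimate all optimal action values at a given $(h,s)$ within $\zeta$, with probability $1-\zeta$. Acting greedily on fresh estimates then loses at most $H(H+2)\zeta$.

**Step 1: reduce to stopping.** Given offsets $o_t(s,a)\in[-2H,2H]$, define $W_{H+1}=0$ and

$$c_t(s)=P_tW_{t+1}(s,a^\circ),\qquad W_t(s)=g_{t,s}(c_t(s)),\qquad g_{t,s}(c)=\max_a\{r_t(s,a)+o_t(s,a)+\bar\kappa_t(s,a)c\}.$$

Then $|W_t|\le B:=3H^2$. The function $g=g_{t,s}$ is convex and piecewise linear, with slopes in $[0,1]$. Let $\theta\in[-B,B]$ be a random variable whose distribution function on $[-B,B)$ is the right derivative of $g$. Comparing derivatives and the value at $B$ gives

$$g(c)=g(B)-B+\mathbb E\max\{c,\theta\},\qquad|c|\le B.$$

The law of $\theta$ has at most $A+1$ atoms and is computable in polynomial time.

Start a chain with one transition from $P_h(\cdot\mid s,a)$, and continue with passive actions. At each later stage $t\le H$, add $g_{t,s_t}(B)-B$ to a running sum $\Sigma$, draw $\theta$, and offer the payoff $\Sigma+\theta$. The final payoff is $\Sigma$. By backward induction, the value at stage $t$ is $\Sigma+\max\{\theta,c_t(s_t)\}$. So the initial continuation value is $P_hW_{h+1}(s,a)$. The payoffs are $O(H^3)$ in magnitude, so after rescaling, Stop estimates this value in polynomial time.

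**Step 2: compute the offsets.** We use the core sets and restarts of Yin et al. (2022). Let $\beta=\zeta/(2H)$ and $\lambda=\beta^2/(16H^2d)$. For each stage, keep a list of inputs $(s_i,a_i)$, initially empty, with features $\psi_i$. Put $\Lambda_t=\lambda I+\sum_i\psi_i\psi_i^\top$. An input is *covered* if $\|\psi_t(s,a)\|_{\Lambda_t^{-1}}\le1$. Adding an uncovered input at least doubles $\det\Lambda_t$. So a list never exceeds $\bar m=O(d\log(2d/\lambda))$ entries.

A pass runs through $t=H,\dots,1$. For each listed input, two estimates from Step 1 give a number $y_i$ within $\beta/(2\sqrt{\bar m})$ of

$$P_tW_{t+1}(s_i,a_i)-\bar\kappa_t(s_i,a_i)c_t(s_i)=\psi_i^\top w_t,\qquad w_t=\int W_{t+1}\,d\mu_t.$$

At covered inputs, set $o_t=\psi_t^\top\Lambda_t^{-1}\sum_i\psi_iy_i$, clipped to $[-2H,2H]$. The pass ends by estimating $r_h(s,a)+P_hW_{h+1}(s,a)$ within $\beta$ for every $a$.

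If a simulation needs the offset of an uncovered input, add that input to its list and start a new pass. There are at most $H\bar m+1$ passes.

**Step 3: bound the error.** Consider a virtual pass that never restarts. At uncovered inputs it uses the clipped exact offset $\psi_t^\top w_t$. By taking medians, all its estimates are accurate except with probability $\zeta/(H\bar m+1)$.

On that event, suppose $\|W_{t+1}-V^\star_{t+1}\|_\infty\le(H-t)\beta$, where $V^\star$ is the model's optimal value. Then $|W_{t+1}|\le H$, so $\|w_t\|\le2H\sqrt d$ and $|\psi_t^\top w_t|\le2H$. At covered inputs, the ridge regression bound gives

$$|o_t-\psi_t^\top w_t|\le\beta/2+\sqrt\lambda\,\|w_t\|\le\beta.$$

At the other inputs the offset is exact. By (2), the induction continues to stage $t$. The outputs are therefore within $(H+1)\beta\le\zeta$.

A real pass that does not restart coincides with its virtual pass. A union bound over the passes finishes the proof. ∎

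### C.3 Cover: computing a policy cover

**Proposition 13.** *Every model satisfying Definition 1 has a $0$-cover. With the access of Section 2, Cover returns a $\xi$-cover with probability $1-\delta'$. Computing and executing it costs $\mathrm{poly}(H,d,A,1/\xi,\log(1/\delta'))$.*

*Proof.* **Step 1: span the feature expectations.** We use barycentric spanners (Awerbuch & Kleinberg, 2008), in the perturbed form of Mhammedi et al. (2023). Fix $h$ and $\zeta=\xi/(6Hd^{3/2})$. Start with $b_1,\dots,b_d$ equal to $\zeta$ times the standard basis, and with arbitrary policies $\pi_{h,i}$.

For each $i$, let $u$ range over the two unit normals to the span of the other $b_j$. Plan, with rescaled rewards, gives a policy $\pi$ that maximizes $u^\top v_h$ within $\zeta$. Estimate $v_h(\pi)$ within $\zeta$ by a sample mean $\widehat v$, and set $b=\widehat v+2\zeta u$. Then $u^\top b\ge\sup_{\pi'}u^\top v_h(\pi')$.

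If $|u^\top b|>2|u^\top b_i|$, replace $(b_i,\pi_{h,i})$ by $(b,\pi)$ and begin the sweep again. Each replacement doubles $|\det(b_1,\dots,b_d)|$, and $\|b\|\le4$. So there are at most $d\log_2(4/\zeta)$ replacements.

At termination, every $v_h(\pi)$ is a combination of the $b_i$ with coefficients in $[-2,2]$. Each $b_i$ is within $3\zeta$ of $v_h(\pi_{h,i})$ or of $0$. Thus, for all $\pi$ and $w$,

$$v_h(\pi)^\top w\le2\sum_i|v_h(\pi_{h,i})^\top w|+6d\zeta\|w\|.\tag{12}$$

For the existence claim, choose a basis of the span of $\{v_h(\pi)\}_\pi$ from that set, with at least half the supremal volume. Cramer's rule gives (12) with $\zeta=0$.

**Step 2: let the state drift.** Let $\rho$ be the uniform mixture of the $2dH$ truncations $\pi_{h,i}^h$ and $\pi_{h,i}^{h-1}$. These include the passive policy $\pi^0$. Fix $t$ and $0\le f\le1$, and apply Lemma 5 to $G(\pi)=\mathbb E_{P,\pi}f(s_t)$ with $B=1$. By (3), $|v_h(\pi)^\top w_h|\le G(\pi^h)+G(\pi^{h-1})$. Summing (3) and using (12),

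$$G(\pi)\le G(\pi^0)+2\sum_{h,i}\big[G(\pi_{h,i}^h)+G(\pi_{h,i}^{h-1})\big]+6Hd^{3/2}\zeta\le6dH\,G(\rho)+\xi.$$

So $\rho$ is a $\xi$-cover, and it is a $0$-cover when $\zeta=0$. ∎
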